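# The Price of Voting in Multiclass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting, bagging and Bayesian prediction all output a weighted plurality vote of hypotheses from a base class. With two labels such votes are optimal learners, but with $k$ labels their sample complexity was known only up to a factor of $\log k$. In this paper we determine it. For classes of DS dimension $d$, the best expected error that a vote of $N\ge 3$ hypotheses can guarantee from $m$ examples has order $\min\{1,\ (d/m)\log k/\log\min\{N,\log k\}\}$. An unweighted vote attains this rate, and no real weights improve on it. For votes of unlimited size, the factor $\log k/\log\log k$ is also the exact price in online learning.

**Keywords:** multiclass, plurality vote, sample complexity, proper learning, DS dimension

## 1 Introduction

A common way to build an accurate classifier is to select several hypotheses from a fixed class and let them vote. For binary classification, nothing is lost by insisting on classifiers of this form. Majority votes of consistent hypotheses have optimal sample complexity (Hanneke, 2016; Larsen, 2023), and three voters are enough (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026). In online learning, majority votes attain the optimal mistake bound up to a constant (Hanneke et al., 2021).

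With more labels the need for such a simple recipe is greater. The optimal error from $m$ examples is now known to have order $d/m$, where $d$ is the DS dimension of the class, whatever the number $k$ of labels (Pabbaraju, 2026). However, the optimal learner orients one-inclusion graphs afresh for every test point. A proper learner, which returns a single member of the class, can be worse by a factor of $\log k$ (Daniely and Shalev-Shwartz, 2014). Asilis et al. (2025) asked how far this barrier can be overcome by aggregating proper learners. For the plurality vote, the known results place the answer anywhere between $d/m$ and $(d/m)\log k$.

The binary techniques do not close this gap. They count a vote as correct only when most voters are right, whereas a plurality can be won by a small minority if the wrong votes are scattered. For the same reason, a lower bound cannot just show that each hypothesis is usually wrong. On the standard hard class for proper learning, the vote of all hypotheses consistent with the sample does very well.

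In this paper, we find the optimal error of plurality votes, up to absolute constants, for all values of $m$, $d$, $k$ and the number of voters $N\geq3$. The price of voting, relative to unrestricted learning, is a factor of order

$$\frac{\log k}{\log \min\{N,\log k\}}.$$

Thus additional voters keep helping until there are about $\log k$ of them, and after that they do not help at all.

The upper bound treats right and wrong votes separately. We show that consistent hypotheses trained on independent samples rarely agree on a wrong label, at a rate that does not depend on $k$. We then design a voter that deliberately makes some training errors. In exchange, it has a small but non-negligible chance of being right on nearly every test point.

The lower bound uses a class of DS dimension one built from the prefixes of binary strings. It holds even if every hypothesis votes and the weights are arbitrary real numbers. It therefore applies to every boosting or bagging method that outputs a vote over the class, and to the Bayes classifier of every prior. With infinitely many labels, we obtain a learnable class on which no such method can guarantee any positive accuracy.

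Finally, we consider online learning with votes of unlimited size. Different arguments lead to the same price, $\log k/\log\log k$. Our concern throughout is with examples and mistakes, and we make no claims about running time.

**Previous work.** The DS dimension was introduced by Daniely and Shalev-Shwartz (2014) and shown to characterize learnability by Brukhim et al. (2022). The closest work to ours is that of Asilis et al. (2025). They bound the error of majorities of empirical risk minimizers in terms of the graph dimension, which is $O(d\log k)$, and show that this is tight for badly chosen minimizers. They also construct a learnable class with infinitely many labels that defeats every aggregate of finitely many proper learners. Our lower bound, by contrast, concerns finite classes all of whose members may vote, and our upper bound improves on $(d/m)\log k$. Asilis et al. (2024) obtain optimal learners from preferences over hypotheses that depend on the test point, which the weights of a vote may not do. Mukherjee and Schapire (2013) characterized the data sets that a plurality vote can fit, and we use their characterization in Section 5. Other borrowed techniques are credited where they appear.

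## 2 Framework

The domain $X$ is countable, the label set $Y$ has $k\ge2$ elements, and $\mathcal H\subseteq Y^X$ is a class of hypotheses. The constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. For a real function $a$ and a finite set $B$, we write $a(B)=\sum_{h\in B}a(h)$.

A *vote* is a finitely supported function $\alpha:\mathcal H\to\mathbb R$, and its *size* is the size of its support. It gives label $l$ at point $x$ the score

$$F_\alpha(x,l)=\sum_{h}\alpha(h)\,\mathbb 1[h(x)=l].$$

The vote is *correct* on $(x,y)$ if $F_\alpha(x,y)>F_\alpha(x,l)$ for all $l\ne y$. Thus ties count as errors. The results are the same if ties are broken by a fixed order on the labels, since in our constructions the correct label can be ranked last.

A learner receives $m$ points drawn independently from an unknown distribution $D$ and labeled by an unknown target $h^*\in\mathcal H$. It returns a vote, possibly using randomness. Its *expected error* is the probability that the vote is not correct on $(x,h^*(x))$ for a fresh $x\sim D$.

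A *pattern* of $\mathcal H$ on $x_1,\dots,x_n$ is a vector $(h(x_1),\dots,h(x_n))$ with $h\in\mathcal H$. Two patterns are *$i$-neighbors* if they differ in coordinate $i$ and nowhere else. A *pseudo-cube* is a finite nonempty set of patterns in which every member has an $i$-neighbor for every $i$. The *DS dimension* is the largest $n$ such that the patterns on some $n$ points contain a pseudo-cube.

We study the minimax error

$$\varepsilon_N(m,d,k)=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{D,\,h^*}\ (\text{expected error}),$$

where $\mathcal H$ has $k$ labels and DS dimension at most $d$, and the learner returns votes of size at most $N$. Our main result is the following.

**Theorem 1** *For all $m,d\ge1$, $k\ge2$ and $3\le N\le\infty$,*

$$\varepsilon_N(m,d,k)=\Theta\left(\min\left\{1,\ \frac dm\cdot\frac{\ln k}{\ln M}\right\}\right),\qquad\text{where } M=\min\{N,\,3+\ln k\}.$$

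The upper bound is proved in Section 3 and the lower bound in Section 4. We need two known facts. For $K\subseteq Y^n$, let $K_{-i}$ be the set obtained by deleting coordinate $i$ from every member.

**Theorem 2** *Let $K\subseteq Y^n$ have DS dimension at most $d$.*

*(a) (Haussler and Long, 1995)* $\ |K|\le\sum_{j\le d}\binom nj k^{2j}$.

*(b) (Pabbaraju, 2026, Theorem 1)* $\ \sum_{i=1}^n(|K|-|K_{-i}|)\le d\,|K|$.

Part (a) was proved for the Natarajan dimension, which is at most the DS dimension. Since $\sum_{j\le d}\binom nj\le(e(1+n/d))^d$, it gives

$$\ln|K|\le d\,\big(2\ln k+1+\ln(1+n/d)\big).\tag{1}$$

## 3 An optimal voting algorithm

In this section we fix $\mathcal H$ of DS dimension at most $d$, together with $D$ and $h^*$. We first show that wrong labels collect few votes. Next we construct a voter that ensures the right label collects a few more, and then we combine the two.

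### 3.1 Wrong votes rarely coincide

A *consistent rule* is a possibly randomized map that takes a sample labeled by $h^*$ to a hypothesis in $\mathcal H$ agreeing with it.

Suppose each point $x$ is assigned a set $W(x)\subseteq Y\setminus\{h^*(x)\}$ of wrong labels, and say that $h$ *hits* $x$ if $h(x)\in W(x)$. A set of points is *$W$-shattered* if, for each of its subsets, some $h\in\mathcal H$ hits all points of the subset and is correct on all the other points of the set. Let $d_W\ge1$ bound the size of $W$-shattered sets.

**Lemma 3** *Apply a consistent rule to a sample of size $n\ge0$, and let $q(x)$ be the probability that its output hits $x$. Then $\mathbb E_{x\sim D}[q(x)^2]=O(d_W/(n+1))$.*

For two labels, this is the key estimate of Aden-Ali et al. (2024). The new difficulty is that a hypothesis may be neither correct nor a hit, so Sauer's lemma does not apply. We replace it by the disambiguation argument of Alon et al. (2021). The proof is in the appendix.

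**Corollary 4** *Apply a consistent rule independently to $T$ independent samples of size $n$, and draw $x\sim D$.*

*(a) The probability that at least two of the outputs are wrong on $x$ is $O(T^2d\ln k/(n+1))$.*

*(b) The probability that at least three of them predict the same wrong label on $x$ is $O(T^3d/(n+1))$.*

**Proof** For (a), let $W(x)$ contain all wrong labels. A $W$-shattered set of size $j$ carries at least $2^j$ patterns, so (1) lets us take $d_W=O(d\ln k)$. Any two given outputs are both wrong with probability $\mathbb E[q(x)^2]$.

For (b), let $q_l(x)$ be the probability that one output predicts $l$ on $x$. Let $W(x)$ consist of a single wrong label that maximizes $q_l(x)$. The patterns witnessing a $W$-shattered set now form a pseudo-cube, so we may take $d_W=d$. Any three given outputs share a wrong label on $x$ with probability $\sum_{l\ne h^*(x)}q_l(x)^3\le q(x)^2$.

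In both cases, Lemma 3 and a union bound finish the proof. ∎

The number of labels does not appear in (b). It remains to deal with points on which almost no voter is right.

### 3.2 The Gibbs voter

Fix a well-ordering of $\mathcal H$ and a parameter $\lambda\in(0,1)$. For a pattern $\sigma$ on a labeled sample, let $|\sigma|$ be its number of errors. Given $V\subseteq\mathcal H$ and a sample $S$, the procedure $\mathrm{Gibbs}(V,S)$ draws a pattern $\sigma$ of $V$ on $S$ with probability proportional to $\lambda^{|\sigma|}$. It returns the first member of $V$ with that pattern.

Exponential weights on patterns are familiar in transductive learning (Catoni, 2007), where the patterns include the test point. Our voter must choose its hypothesis without seeing that point. Theorem 2(b) shows that this costs little.

**Lemma 5** *Fix $V\subseteq\mathcal H$ containing $h^*$, and $R\subseteq X$. Let $S$ be a sample of size $n$, and let $S_R$ consist of its examples that lie in $R$. Let $\pi(x)$ be the probability, given $S$, that $\mathrm{Gibbs}(V,S_R)$ is correct on $x$. Then*

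$$\Pr_{S,x}\Big[x\in R,\ \pi(x)<\frac\lambda2\Big]\le\frac{2d}{n+1}\left(\frac{2\ln k+1+\ln\big(1+(n+1)D(R)/d\big)}{\ln(1/\lambda)}+\frac1\lambda\right).$$

**Proof** We use the leave-one-out argument of Haussler et al. (1994). Draw $n+1$ points, and let $x_1,\dots,x_{n'}$ be those in $R$. Let $\pi_i$ be the probability that the voter is correct on $x_i$ when trained on the other $n'-1$. The voter ignores the order of its sample, so the probability in question equals

$$\frac{\mathbb E\,|\{i:\pi_i<\lambda/2\}|}{n+1}.$$

Let $K$ be the set of patterns of $V$ on $x_1,\dots,x_{n'}$. Put $Z=\sum_{\sigma\in K}\lambda^{|\sigma|}$ and $G(\sigma)=\lambda^{|\sigma|}/Z$. Call $\sigma$ *good for $i$* if it is correct in coordinate $i$ and has no $i$-neighbor in $K$.

Suppose $x_i$ is left out and the voter draws the restriction of a pattern that is good for $i$. That restriction has only one extension in $K$, so the returned hypothesis is correct on $x_i$. The voter's normalizing sum is at most $Z/\lambda$, because each member of $K_{-i}$ has an extension in $K$ with at most one more error. Hence

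$$\pi_i\ge\lambda\,G(\text{good for }i).\tag{2}$$

A pattern can fail to be good for $i$ in two ways. First, it may be wrong in coordinate $i$. The entropy of $G$ is $\ln(1/\lambda)\,\mathbb E_G|\sigma|+\ln Z$, and $Z\ge1$ because $h^*\in V$. Therefore

$$\sum_iG(\text{wrong in coordinate }i)=\mathbb E_G|\sigma|\le\frac{\ln|K|}{\ln(1/\lambda)}.$$

Second, it may be correct in coordinate $i$ and have an $i$-neighbor. Let $P$ be the set of such pairs $(\sigma,i)$, let $p_j$ count those with $|\sigma|\le j$, and let $K^j=\{\sigma\in K:|\sigma|\le j\}$. If $(\sigma,i)$ is counted by $p_j$, then $\sigma$ and its neighbor both lie in $K^{j+1}$, and they merge when coordinate $i$ is deleted. For a fixed $i$, different such $\sigma$ have different restrictions. So Theorem 2(b), applied to $K^{j+1}$, gives $p_j\le d\,|K^{j+1}|$. It follows that

$$\sum_{(\sigma,i)\in P}\lambda^{|\sigma|}=(1-\lambda)\sum_{j\ge0}\lambda^jp_j\le\frac d\lambda\,(1-\lambda)\sum_{j\ge0}\lambda^{j+1}|K^{j+1}|\le\frac{dZ}{\lambda}.$$

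Together, these bounds give

$$\sum_iG(\text{not good for }i)\le\frac{\ln|K|}{\ln(1/\lambda)}+\frac d\lambda.$$

By (2), each $i$ with $\pi_i<\lambda/2$ contributes more than $1/2$ to the left side. We finish by applying (1) and Jensen's inequality, using $\mathbb E\,n'=(n+1)D(R)$. ∎

### 3.3 Combining the voters

Taking $R=X$ in Lemma 5 would leave a term $\ln(m/d)$ in the bound. To avoid it, we train the Gibbs voters only where a few preliminary voters fail, in the manner of boosting by filtering (Schapire, 1990).

> **Algorithm 1**
>
> **Input:** $m$ examples and an integer $T\ge2$. Set $\lambda=T^{-1/2}$.
>
> - Form disjoint blocks: six of size $\lfloor m/18\rfloor$, a block $S$ of size $\lfloor m/3\rfloor$, and blocks $B_1,\dots,B_T$ of size $\lfloor m/(3T)\rfloor$.
> - For each of the first six blocks, take the first hypothesis consistent with it. Call these $g_1,\dots,g_6$.
> - Let $R$ be the set of points on which at least two of the $g_i$ are wrong. The sample $S_R$ can be computed from the labels in $S$.
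> - For $j=1,\dots,T$, let $V_j$ be the set of hypotheses consistent with $B_j$, and independently draw $h_j=\mathrm{Gibbs}(V_j,S_R)$.
> - Output the unweighted vote of $g_1,\dots,g_6,h_1,\dots,h_T$.

**Theorem 6** *The expected error of Algorithm 1 is*

$$O\left(\frac dm\left(\frac{\ln k}{\ln T}+T^4\right)\right).$$

**Proof** Consider three events for the test point $x$:

1. Three of the $g_i$ predict the same wrong label.
2. Three of the $h_j$ predict the same wrong label.
3. The point $x$ lies in $R$, and at most four of the $h_j$ are correct.

If none occurs, each wrong label has at most four votes and the right label has at least five. It therefore suffices to bound their probabilities.

By Corollary 4(b), the first event has probability $O(d/m)$. For the second, condition on $S$ and the $g_i$. The $h_j$ are then independent outputs of one consistent rule on the blocks $B_j$. So Corollary 4(b) gives probability $O(T^4d/m)$.

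For the third event, note that Corollary 4(a) gives

$$\mathbb E\,D(R)=O(d\ln k/m).\tag{3}$$

Let $\pi(x)$ be the probability that $h_1$ is correct on $x$, given $S$, the $g_i$ and $B_1$. Let $\bar\pi(x)$ be its average over $B_1$. If $\bar\pi(x)<\lambda/4$, then $\pi(x)<\lambda/2$ with probability at least $1/2$ over $B_1$. Since $V_1$ and $R$ are independent of $S$, Lemma 5 applies. With (3) and Jensen's inequality, it yields

$$\Pr\big[x\in R,\ \bar\pi(x)<\lambda/4\big]=O\left(\frac dm\left(\frac{\ln k}{\ln T}+\sqrt T\right)\right).$$

Suppose instead that $\bar\pi(x)\ge\lambda/4$. Given $x$, $S$ and the $g_i$, the number $J$ of correct $h_j$ is binomial with parameters $T$ and $\bar\pi(x)$. Thus

$$\Pr[J\le4]\le5\,\mathbb E\frac1{J+1}\le\frac5{(T+1)\bar\pi(x)}\le\frac{20}{\sqrt T}.$$

By (3), this case contributes $O(d\ln k/(m\sqrt T))$, which is within the stated bound. ∎

The upper bound in Theorem 1 follows. If $M\ge32$, take $T=\lfloor M^{1/5}\rfloor$. Then $T+6\le N$, $\ln T=\Omega(\ln M)$, and $T^4\le M^{4/5}=O(\ln k/\ln M)$. If $M<32$, take the vote of three consistent hypotheses trained on disjoint thirds of the sample, and apply Corollary 4(a).

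## 4 Limits of voting

We now show that neither more voters nor better weights can improve on this rate. We construct a class and a distribution $Q$ with two properties. Examples carrying a special label $*$ look like draws from $Q$ when the target is random, and yet no vote predicts $*$ on much of $Q$.

### 4.1 The prefix class

Take the complete binary tree of depth $r\ge2$, and call a node *inner* if it is neither the root nor a leaf. The hypotheses of the class $\mathcal H_r$ are the $2^r$ leaves. The labels are the nodes of the tree together with $*$, so there are $2^{r+1}$ of them. A point $x$ consists of:

- a set $A$ of inner nodes, none an ancestor of another;
- for each $v\in A$, a set $C_v$ of leaves below $v$;
- a set $C_*$ of leaves that have no ancestor in $A$.

A leaf $h$ predicts

$$h(x)=\begin{cases}v&\text{if }h\in C_v\text{ for some }v\in A,\\ *&\text{if }h\in C_*,\\ h&\text{otherwise.}\end{cases}$$

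Letting a hypothesis predict its own name is a device of Daniely et al. (2015). The inner labels are what keep the wrong votes from scattering. The root is never predicted, so its score is always zero.

**Lemma 7** *The DS dimension of $\mathcal H_r$ is at most one.*

**Proof** Fixing some coordinates of a pseudo-cube to the values of one of its members leaves a pseudo-cube on the others. So it suffices to rule out a pseudo-cube on two points $x,x'$.

A leaf label determines the hypothesis, so a pattern containing one has no neighbor in the other coordinate. Hence only inner nodes and $*$ occur. Let $v$ be a deepest node that occurs, say at $x$. There are leaves $h,h'$ below $v$ whose patterns are $(v,l)$ and $(v,l')$ with $l\ne l'$. One of these labels, say $l$, is an inner node. It is an ancestor of $h$ and is no deeper than $v$, so it is also an ancestor of $h'$. Therefore $h'(x')$ is either $l$ or $h'$, and both have been excluded. ∎

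### 4.2 Hiding the target

Fix $\delta\in(0,1/3)$ and the allowed size $N$. Below, $o(1)$ refers to $r\to\infty$ with $\delta$ fixed, uniformly in everything else. Set

$$\eta=r^{-3},\qquad p=\max\{r^{-5},\,\delta/N\},\qquad s=\left\lfloor\frac{r}{2\log_2(2/p)}\right\rfloor .$$

A *$\theta$-thinning* of a set keeps each element independently with probability $\theta$. A draw from $Q$ is generated as follows.

1. Mark each inner node independently with probability $\eta$. Let $A$ be the set of marked nodes with no marked proper ancestor, and let $P$ be the set of leaves with no marked ancestor.
2. Let $C_*$ be a $p$-thinning of $P$.
3. Independently for each inner node $v$, mark the inner nodes strictly below $v$ with fresh coins of bias $\eta$. Let $P_v$ be the set of leaves below $v$ with no freshly marked ancestor. Draw $\theta_v$ uniformly from $\{2^{-1},\dots,2^{-r}\}$, and let $C_v$ be a $\theta_v$-thinning of $P_v$.

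Only the sets $C_v$ with $v\in A$ become part of the point. Let $Q_h$ be $Q$ conditioned on $h(x)=*$.

**Lemma 8** *Choose a leaf $h$ uniformly, and then draw $s$ points independently from $Q_h$. Their joint law is within total variation distance $o(1)$ of $Q^s$.*

**Proof** Each leaf lies in $C_*$ with probability $q=p(1-\eta)^{r-1}\ge p/2$. Two distinct leaves both lie in it with probability at most $p^2$. The joint law has density

$$\Lambda=2^{-r}\sum_h\prod_{i=1}^s\frac{\mathbb 1[h(x_i)=*]}{q}$$

with respect to $Q^s$. Separating equal from distinct pairs of leaves, and using $s\le r$, we get

$$\mathbb E_{Q^s}\Lambda^2\le2^{-r}q^{-s}+(p/q)^{2s}\le2^{-r/2}+(1-\eta)^{-2r^2}=1+o(1).$$

The total variation distance is at most $\frac12\sqrt{\mathbb E\Lambda^2-1}$. ∎

### 4.3 No vote predicts the label $*$

The score of $*$ is $\alpha(C_*)$, and the score of $v\in A$ is $\alpha(C_v)$. Comparing their means is not enough. A learner could put very large negative weights on a few leaves that rarely fall in $C_*$. We therefore work with exponential moments, which limit the influence of such leaves.

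Set $b=2e/\delta$ and $\tau=32b^4$. Given a vote $\alpha$ and a threshold $t>0$ with $\alpha(h)\le t$ for all $h$, define

$$a(h)=b^{\alpha(h)/t}-1\in(-1,\,b-1].\tag{4}$$

The next lemma explains why $Q$ uses many thinning rates.

**Lemma 9** *Let $B$ be a set of leaves with $a(B)\ge\tau$. For some $\theta\in\{2^{-1},\dots,2^{-r}\}$, a $\theta$-thinning $C$ of $B$ satisfies $\Pr[\alpha(C)\ge t]\ge e^{-48b^4}$.*

**Proof** Put $w(h)=(1+a(h))^2-1=a(h)(a(h)+2)$. Then $w(B)=2a(B)+\sum_{h\in B}a(h)^2$. Consequently,

$$64b^4\le w(B)\le b^22^r,\qquad\sum_{h\in B}w(h)^2\le(b+1)^2\sum_{h\in B}a(h)^2\le4b^2w(B).$$

Choose a power of two $\theta$ with $4b^2\le\theta w(B)<8b^2$. Then $2^{-r}\le\theta\le1/(8b^2)$, so $\theta$ is an allowed rate and $|\theta w(h)|\le1/8$.

Let $Z=b^{2\alpha(C)/t}=\prod_{h\in C}(1+w(h))$. Using $u-u^2\le\ln(1+u)$ for $|u|\le1/2$, and $\ln(1+u)\le u$, we obtain

$$\ln\mathbb EZ\ge\theta w(B)-4b^2\theta^2w(B)\ge\tfrac12\theta w(B)\ge2b^2,$$

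$$\ln\mathbb EZ^2\le\theta\sum_{h\in B}\big(2w(h)+w(h)^2\big)\le6b^2\theta w(B)\le48b^4.$$

In particular $\mathbb EZ\ge2b^2$. By the Paley–Zygmund inequality,

$$\Pr[Z\ge b^2]\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge e^{-48b^4}.$$

The event $Z\ge b^2$ is the event $\alpha(C)\ge t$. ∎

**Lemma 10** *Every vote over $\mathcal H_r$ of size at most $N$ is correct on $(x,*)$ with probability at most $\delta+o(1)$ when $x\sim Q$.*

**Proof** Suppose first that $p=\delta/N$. With probability at least $1-\delta$ no voter predicts $*$, and then $*$ does not beat the root. So we may assume $p=r^{-5}$. We will not use the size of the vote again.

Let $t$ be the largest number with $\Pr[\alpha(C_*)\ge t]\ge\delta$. As $\alpha(C_*)$ takes finitely many values, $t$ exists and $\Pr[\alpha(C_*)>t]<\delta$. It suffices to show that, with probability $1-o(1)$, some label other than $*$ scores at least $t$.

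If $t\le0$, the root does. If $\alpha(h)\ge t$ for some leaf $h$, then the label $h$ does whenever $h$ predicts its own name, which has probability at least $1-p-r\eta$. In the remaining case we define $a$ by (4) and proceed in three steps.

*Step (i): $a(P)$ is often large.* By Markov's inequality,

$$\Pr[\alpha(C_*)\ge t\mid P]\le\frac1b\prod_{h\in P}(1+p\,a(h))\le\frac{e^{p\,a(P)}}b .$$

This is at most $\delta/2$ when $a(P)\le1/p$. Hence $\Pr[a(P)>1/p]\ge\delta/2$.

*Step (ii): many subtrees are heavy.* Call a node *heavy* if the leaves of $P$ in its subtree have total $a$-value at least $\tau$. No leaf is heavy. We claim that if $n$ nodes are heavy, then $a(P)\le(n+1)\tau$. This is clear if the root is not heavy. Otherwise, take the connected component of heavy nodes that contains the root. It has at most $n+1$ children outside itself. None of them is heavy, and their subtrees partition the leaves, which proves the claim.

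A heavy inner node $v$ is unmarked and has no marked ancestor. Conditioned on $v$ and its ancestors being unmarked, the part of $P$ below $v$ has the law of $P_v$. So $v$ is heavy with probability at most $\pi_v:=\Pr[a(P_v)\ge\tau]$. Taking expectations in the claim and using Step (i) gives

$$\frac\delta{2p}\le\mathbb E\max\{a(P),0\}\le\tau\Big(2+\sum_{v\text{ inner}}\pi_v\Big).$$

*Step (iii): one of them competes with $*$.* Call an inner node $v$ *successful* if it is marked in the first stage of the draw and $\alpha(C_v)\ge t$. These events are independent. By Lemma 9 and Step (ii), their probabilities sum to at least

$$\frac{\eta\,e^{-48b^4}}{r}\sum_v\pi_v\ \ge\ \frac{e^{-48b^4}}{r^4}\Big(\frac{\delta r^5}{2\tau}-2\Big),$$

which tends to infinity. So some node is successful with probability $1-o(1)$.

Condition on $v$ being the first successful node in breadth-first order. About each inner proper ancestor of $v$, this reveals only that it is unsuccessful. Each is therefore still marked with probability at most $\eta$. Thus $v\in A$ with probability at least $1-r\eta$, and then its score is $\alpha(C_v)\ge t$. ∎

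### 4.4 The lower bound

Under $Q^s$, the last point is independent of any vote computed from the earlier ones. Lemmas 8 and 10 therefore give the following.

**Theorem 11** *Let $r$ be sufficiently large in terms of $\delta$. Let the target $h\in\mathcal H_r$ be uniformly random, and let $D=Q_h$. Any learner that sees fewer than $s$ examples and returns a vote of size at most $N$ has expected error at least $1-3\delta$.*

**Proof of the lower bound in Theorem 1** Take $\delta=1/6$ and $r=\lfloor\log_2k\rfloor-1$. If $k$ is too small for Theorem 11 to apply, then $\ln k/\ln M=O(1)$. The binary lower bound $\Omega(\min\{1,d/m\})$, valid for all learners (Haussler et al., 1994), is then enough. Otherwise, $\ln(2/p)=O(\ln M)$, so $s=\Omega(\ln k/\ln M)$.

Let the domain consist of $d$ disjoint copies of the domain of $\mathcal H_r$ and one further point $x_0$. A hypothesis is a tuple $(h_1,\dots,h_d)\in\mathcal H_r^d$. It acts as $h_i$ on copy $i$ and predicts $*$ on $x_0$. A pseudo-cube cannot involve $x_0$, and by Lemma 7 it cannot involve two points of one copy. So the DS dimension is at most $d$. On copy $i$, any vote has the same scores as a vote over $\mathcal H_r$ that is no larger, obtained by adding the weights of tuples with the same $i$th entry.

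Choose the target uniformly, and put $\gamma=\min\{1,ds/(2m)\}$. Let $D$ produce $x_0$ with probability $1-\gamma$. Otherwise it picks a uniform copy $i$ and draws from $Q_{h_i}$. Each copy receives at most $s/2$ training examples on average, hence fewer than $s$ with probability at least $1/2$. The remaining examples are independent of $h_i$. By Theorem 11, the expected error on each copy is at least $1/4$, so the overall expected error is at least $\gamma/4$. Some fixed target attains this average. ∎

When $N\le\ln k$, only the first paragraph of the proof of Lemma 10 is used. In that range the lower bound holds for every aggregation rule that returns the prediction of one of its voters, so plurality is optimal among all such rules.

With infinitely many labels, voting can fail completely.

**Corollary 12** *There is a countable class of DS dimension one, with countably many labels, on which every voting learner has worst-case expected error $1$ at every sample size. This holds even for votes with infinite support and absolutely summable weights.*

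**Proof** Take the disjoint union of the classes $\mathcal H_r$ on disjoint domains. Give all hypotheses distinct names, and let each predict its name outside its own domain. A pseudo-cube on two points contains no such names. It therefore lies within a single $\mathcal H_r$, which Lemma 7 forbids. On the domain of $\mathcal H_r$, the other hypotheses only add competitors to $*$. Apply Theorem 11 with $N=\infty$, with $\delta$ arbitrarily small, and with $r$ so large that $s>m$. ∎

## 5 Online voting

So far the examples have been random. We now let an adversary choose them, and we take $X$ to be finite. None of the bounds depend on its size. In each round the learner announces a vote, and the adversary then presents an example. All examples must agree with some member of $\mathcal H$, and we count the rounds on which the vote is not correct.

For $V\subseteq\mathcal H$, let $V_{x,y}=\{h\in V:h(x)=y\}$. The *Littlestone dimension* $\ell(V)$ is defined recursively (Littlestone, 1988; Daniely et al., 2015). We have $\ell(V)\ge0$ if $V$ is nonempty, and $\ell(V)\ge j+1$ if $\ell(V_{x,y})\ge j$ for some $x$ and two different labels $y$. We set $\ell(\emptyset)=-1$. Every nonempty $V$ then has a predictor $f_V$ such that $\ell(V_{x,l})<\ell(V)$ whenever $l\ne f_V(x)$. The optimal mistake bound for unrestricted deterministic learners is $\ell(\mathcal H)$.

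To construct votes we use the minimal weak-learning condition of Mukherjee and Schapire (2013), in its pairwise form.

**Lemma 13** (Mukherjee and Schapire, 2013) *Let $I$ be a finite set of examples and $V$ a finite nonempty class. Either some nonnegative vote over $V$ is correct on all of $I$, or there is a distribution $\nu$ on triples $(x,y,l)$, with $(x,y)\in I$ and $l\ne y$, such that*

$$\Pr_\nu[h(x)=y]\le\Pr_\nu[h(x)=l]\qquad\text{for all }h\in V.\tag{5}$$

This is the minimax theorem for the payoff $\mathbb 1[h(x)=y]-\mathbb 1[h(x)=l]$.

**Theorem 14** *For $L\ge2$ and $k\ge2$, the optimal mistake bound of voting learners, in the worst case over classes with $k$ labels and Littlestone dimension at most $L$, is $\Theta\big(L\ln k/\ln(3+\ln k)\big)$.*

**Proof of the upper bound** Like Hanneke et al. (2021), we measure progress using weighted families of subclasses. We need two such measures, one nested in the other.

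Let $c$ be a monotone function on subclasses, with $c(\emptyset)=0$ and $c\ge1$ elsewhere. A *cover* of $V$ is a family of subsets $U_j\subseteq V$ with weights $w_j\ge0$ such that each $h\in V$ lies in sets of total weight at least one. Let $c^*(V)$ be the least value of $\sum_jw_jc(U_j)$ over covers. Then $c^*$ is monotone, $c^*\le c$, and $c^*\ge1$ on nonempty sets. Composing covers shows that $c^*(V)\le\sum_jw_jc^*(U_j)$ for every cover. Restricting an optimal cover of $V$ to $V_{x,y}$ now shows that, for any distribution $\nu$ and $\rho\ge0$,

$$\mathbb E_\nu\,c^*(U_{x,y})\le\rho\,c(U)\ \text{ for all }U\subseteq V\quad\Longrightarrow\quad\mathbb E_\nu\,c^*(V_{x,y})\le\rho\,c^*(V).\tag{6}$$

Set $\delta=1/(25\sqrt{3+\ln k})$, and define $\theta\in(0,1)$ by $(5\delta)^\theta=1-2\delta$. Then $\theta=O(\delta/\ln(1/\delta))$. For nonempty $U$, put

$$\phi(U)=(k/\delta^2)^{\ell(U)},\qquad\psi(U)=\delta^{-2\ell(U)}\,\phi^*(U)^\theta,$$

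and let both functions vanish on the empty set.

*Step (i): if $\Pr_\nu[h(x)=y]\le3\delta$ for all $h\in V$, then $\mathbb E_\nu\,\phi^*(V_{x,y})\le5\delta\,\phi^*(V)$.*

We check the premise of (6) for a nonempty $U\subseteq V$. If $\Pr_\nu[f_U(x)=y]\le4\delta$, then $\mathbb E_\nu\,\phi(U_{x,y})\le(4\delta+\delta^2/k)\phi(U)$. Otherwise, every $h\in U$ disagrees with $f_U$ with probability at least $\delta$. The sets $U_{x,l'}$ with $l'\ne f_U(x)$, given weights $\nu(x)/\delta$, then cover $U$. Their total weight is at most $k/\delta$, and each has smaller dimension than $U$. So $\phi^*(U_{x,y})\le\phi^*(U)\le\delta\,\phi(U)$.

*Step (ii): if $\nu$ satisfies (5), then $\mathbb E_\nu\,\psi^*(V_{x,y})\le(1-\delta)\,\psi^*(V)$.*

Again take a nonempty $U\subseteq V$. If $\Pr_\nu[f_U(x)\ne y]\ge2\delta$, then

$$\mathbb E_\nu\,\psi(U_{x,y})\le(1-2\delta+2\delta^3)\psi(U)\le(1-\delta)\psi(U).$$

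Otherwise $\Pr_\nu[f_U(x)=l]<2\delta$, because $l\ne y$. Let $U'$ consist of those $h\in U$ with $\Pr_\nu[h(x)=l\ne f_U(x)]\ge\delta$, and let $U''=U\setminus U'$. The sets $U'_{x,l}$ with $l\ne f_U(x)$, given weights $\nu(x,y,l)/\delta$, cover $U'$. Each has dimension less than $\ell(U)$, so $\psi^*(U')\le\delta\,\psi(U)$.

By (5), every $h\in U''$ has $\Pr_\nu[h(x)=y]\le3\delta$. Step (i) and Jensen's inequality give

$$\mathbb E_\nu\,\psi(U''_{x,y})\le(5\delta)^\theta\psi(U)=(1-2\delta)\psi(U).$$

Adding the bounds for $U'$ and $U''$ verifies the premise of (6).

*Step (iii): the learner.* Let $V$ be the set of hypotheses consistent with the past, and let

$$I=\{(x,y):\psi^*(V_{x,y})>(1-\delta)\psi^*(V)\}.$$

By Step (ii), the second alternative of Lemma 13 is impossible. So the learner can announce a vote that is correct on all of $I$. Each mistake then multiplies $\psi^*(V)$ by at most $1-\delta$, and other rounds do not increase it. Since $\psi^*(V)\ge1$ throughout, the number of mistakes is at most

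$$\frac{\ln\psi(\mathcal H)}\delta\le\frac L\delta\Big(2\ln\frac1\delta+\theta\ln\frac k{\delta^2}\Big)=O\Big(\frac L\delta\ln\frac1\delta+\frac{L\ln k}{\ln(1/\delta)}\Big)=O\Big(\frac{L\ln k}{\ln(3+\ln k)}\Big).\qquad∎$$

**Proof of the lower bound** For bounded $k$, the bound $L$ for unrestricted learners suffices. Otherwise, let $n$ be the largest integer with $n!+2\le k$, so that $n=\Theta(\ln k/\ln\ln k)$.

Take $n$ groups of $(n-1)!$ hypotheses each. A point consists of a group, a subset $B$ of that group, and a set $C$ of hypotheses outside that group. Members of $B$ predict a label $\circ$, members of $C$ predict $*$, and all others predict their own names. Within one group, at most one label is shared at any point, so each group has Littlestone dimension at most one. In the whole class, only the label $*$ can therefore leave a subclass of dimension two or more. Hence the class has dimension at most two.

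Suppose the hypotheses consistent with the past are $(j-1)!$ members of each of $j\ge2$ groups. Choose one of these groups uniformly, and let $B$ be its consistent members. Form $C$ by choosing $(j-2)!$ consistent members uniformly from each of the other $j-1$ groups. Every consistent hypothesis lies in $B$ with probability $1/j$ and in $C$ with probability $1/j$. The other hypotheses lie in neither set.

For any vote $\alpha$ we thus have $\mathbb E[\alpha(C)-\alpha(B)]=0$, so some outcome has $\alpha(C)\le\alpha(B)$. The adversary presents that point with label $*$. The vote errs, and we are in the same situation with $j-1$ in place of $j$. Starting from $j=n$, this forces $n-1$ mistakes.

Finally, the product of $\lfloor L/2\rfloor$ copies on disjoint domains has dimension at most $L$. Playing on each copy in turn forces $\lfloor L/2\rfloor(n-1)$ mistakes. ∎

## 6 Conclusion

We have determined what a multiclass learner loses by presenting its answer as a plurality vote over the class. Voting reduces the factor $\log k$ paid by proper learners to $\log k/\log\log k$ and no further, both for random examples and online. For random examples we also found the exact dependence on the number of voters, and a small unweighted vote is already optimal.

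Some questions remain. Our bounds concern expected error in the realizable case, and we have not determined the best dependence on the confidence parameter or the agnostic rate. The Gibbs voter enumerates patterns, and it would be useful to obtain its guarantee from few calls to an empirical risk minimizer. It would also be interesting to characterize the individual classes for which voting is optimal.

## Appendix

### Proof of Lemma 3

Write $v=d_W$ and $f(j)=\ln^2(e+j/v)$. The function $f$ is increasing and concave on $[0,\infty)$. Let $\mathrm{hit}(h)$ be the set of points that $h$ hits. The *bit* of $h$ at $x$ is $0$ if $h$ is correct on $x$, is $1$ if $h$ hits $x$, and is undefined otherwise.

*Step (i): few strings explain all bits.* Fix $2n$ points, with $n\ge1$. We claim there is a set $G\subseteq\{0,1\}^{2n}$ with $\ln|G|=O(vf(n))$ such that the bits of each hypothesis, where defined, agree with some member of $G$. The argument is that of Alon et al. (2021).

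For $V\subseteq\mathcal H$, let $\mathrm{sh}(V)$ count the sets of positions that are $W$-shattered by $V$, with $\mathrm{sh}(\emptyset)=0$. Let $V^{i,\beta}$ consist of the members of $V$ with bit $\beta$ at position $i$. A set shattered by $V^{i,0}$ or $V^{i,1}$ omits $i$ and is shattered by $V$. If it is shattered by both, then $V$ also shatters it with $i$ added. Hence

$$\mathrm{sh}(V)\ge\mathrm{sh}(V^{i,0})+\mathrm{sh}(V^{i,1}).$$

Given $h$, start with $V=\mathcal H$ and scan the positions. At position $i$, guess the bit $\beta$ that maximizes $\mathrm{sh}(V^{i,\beta})$, preferring $0$ in a tie. If $h$ has bit $1-\beta$, record the position, write $1-\beta$, and replace $V$ by $V^{i,1-\beta}$. Otherwise write $\beta$.

The string written agrees with the defined bits of $h$, and it is determined by the recorded positions. Each record at least halves $\mathrm{sh}(V)$, and $V$ always contains $h$. So there are at most $u=\lceil v\log_2(e(1+2n/v))\rceil$ records. Since $u\ge v$, the number of strings is at most $(e(1+2n/v))^u$, which proves the claim.

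*Step (ii): consistent hypotheses have few hits.* We use the double sampling argument of Blumer et al. (1989). Let $t\ge8/n$, and suppose some $h$ consistent with the sample has $D(\mathrm{hit}(h))\ge t$. By Chebyshev's inequality, it hits at least $tn/2$ points of a second sample of size $n$ with probability at least $1/2$.

Now fix the $2n$ points, and swap corresponding points of the two samples at random. A string with at least $tn/2$ ones vanishes on the first sample with probability at most $2^{-tn/2}$. By Step (i), such an $h$ therefore exists with probability at most $2\,e^{O(vf(n))}\,2^{-tn/2}$. Integrating over $t$ gives

$$\mathbb E\sup_{h\text{ consistent}}D(\mathrm{hit}(h))=O\Big(\frac{vf(n)}{n+1}\Big).\tag{7}$$

This also holds trivially for $n=0$.

*Step (iii): restricting to a region.* Let $U\subseteq X$ have probability $\rho>0$. The number $n'$ of sample points in $U$ is binomial with parameters $n,\rho$. Let $n''$ be binomial with parameters $n+1,\rho$. Then

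$$\frac{\rho\,\Pr[n'=j]}{j+1}=\frac{\Pr[n''=j+1]}{n+1}.$$

Applying (7) to $D$ conditioned on $U$, and then Jensen's inequality, we obtain

$$\mathbb E_x\big[q(x)\mathbb 1[x\in U]\big]=O\Big(\rho v\,\mathbb E\frac{f(n')}{n'+1}\Big)=O\Big(\frac{v\,f((n+1)\rho)}{n+1}\Big).\tag{8}$$

*Step (iv): summing over scales.* Following Aden-Ali et al. (2024), let

$$U_j=\{x:2^{-j-1}<q(x)\le2^{-j}\},\qquad a_j=\frac{(n+1)D(U_j)}v.$$

By (8), $2^{-j}a_j=O(\ln^2(e+a_j))=O((1+a_j)^{1/3})$. Hence $a_j=O(2^{3j/2})$, and

$$\mathbb E_x[q(x)^2]\le\frac v{n+1}\sum_{j\ge0}4^{-j}a_j=O\Big(\frac v{n+1}\Big).\qquad∎$$
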